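# Predictive control barrier functions without a Lipschitz filter: existence of safe solutions under convexity and strict feasibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** The all-elements predictive safety filter (PSF) of He, Alan, Shi, van den Boom, and De Schutter imposes control barrier function (CBF) constraints for every Clarke derivative of the constraint functions and of the backup flow. Its safety theorem concerns piecewise affine (PWA) systems and assumes that the resulting feedback is locally Lipschitz. That assumption fails even for an integrator in a square. We show that the same filter, although discontinuous, has exact Carathéodory solutions from every strictly feasible state, and that every solution starting in the safe set stays there. Existence is proved for Lipschitz nonlinear systems with compact input sets, a path differentiable backup field and backup CBF, and state constraint functions that are Clarke regular up to sign. It also needs a convexity condition, which holds for control-affine systems with convex inputs and quadratic cost, and for all systems after relaxation. If the filter is feasible on the safe set with Lipschitz gains, then scaling the gains by any factor above one gives solutions for all time from every state with a positive barrier value. A derivative-free sampled filter approximates these solutions. Counterexamples show that convexity, regularity, and strict feasibility cannot be omitted.

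## I. Introduction

### A. Background

A predictive, or backup, CBF certifies a state by simulating a backup controller from it [2], [3]. The associated filter differentiates the simulated trajectory with respect to its initial state, which traditionally requires smooth data. He et al. [1] extended the method to continuous PWA systems and Lipschitz constraints. Their main result [1, Theorem 2] gives forward invariance of the predicted safe set, provided the optimal feedback is locally Lipschitz. They leave the general study of this hypothesis, and the extension to Lipschitz nonlinear systems, as future work.

The hypothesis is restrictive. Where a constraint has a kink, its gradient jumps, and the optimizer can jump with it. The closed loop is then a discontinuous differential equation, which need not have any solution. Filippov solutions exist, but they can be unsafe (Example 1). We therefore ask whether the closed loop has solutions that apply the optimal input itself at almost every time.

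### B. Contributions

1. We remove the Lipschitz hypothesis without modifying the filter. Under Assumptions 1 and 2 below (structured non-smoothness and convexity), exact solutions exist from every strictly feasible state. Under either of two conditions on the safe set, they are safe, exist for all time, and form compact sets (Theorem 2 and Corollary 1). The dynamics need not be PWA.

2. Under Assumption 1, the all-elements constraints along a trajectory are equivalent to integral inequalities that contain no derivatives (Proposition 1). They therefore survive uniform limits, although they are not closed in the state.

3. Given a suitable backup CBF and constraints such as polytopes, we construct right-hand sides for the filter that make it strictly feasible wherever the barrier is positive (Theorem 3).

4. Given an invariant backup set and compact constraints, we give a sampled filter that uses finitely many simulations and is safe for every sampling period. Under the hypotheses of the main theorem for positive barrier values, its limits are exact solutions (Theorem 4).

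We do not claim uniqueness of solutions. For systems that are not affine in the input, exact solutions can fail to exist (Example 2). Our existence result covers these systems when Assumption 2 holds, which relaxation always achieves.

### C. Related work

**Regular filters.** Conditions for continuity or Lipschitz continuity of optimization-based controllers are collected in [4]. Cohen et al. [5] obtain invariance and continuous controllers for infinitely many constraints, including backup CBFs, when the constraints are continuously differentiable in the state. Agrawal et al. [6] obtain a Lipschitz controller from Lipschitz constraint coefficients by shrinking the feasible set. Our constraint coefficients and our optimizer can be discontinuous.

**Non-smooth CBFs.** The comparison argument in Theorem 1 is standard [7]. Alyaseen et al. [8] show that filters using only active gradients can have unsafe Filippov solutions. They respond with a different filter that includes relaxed inactive constraints, an idea we use in Theorem 3. Our sampled filter combines discrete-time CBF inequalities [16] with a fallback to the backup controller, as in shielding [17]. Another derivative-free design appears in [18].

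**Slow solutions.** Our use of upper semicontinuity of the optimal cost comes from the theory of slow viable solutions [9, Ch. 6], [10]. That theory assumes lower semicontinuity of a regulation map defined by contingent cones, which can fail at kinks. For projected systems on regular sets, Carathéodory solutions are obtained by identifying them with viable Krasovskii solutions [11], [12]. Example 1 shows that this identification fails for the PSF. We instead use chain rules along curves [13], [14], made simultaneous over the prediction horizon.

### D. Notations

Gradients are row vectors, $\|\cdot\|$ is the Euclidean norm, and $\partial$ denotes the Clarke gradient or Jacobian. Class $\mathcal K_\infty$ functions are extended to $\mathbb R$ as odd functions. "A.e." refers to Lebesgue measure in time.

## II. Preliminaries and backup CBFs

Consider
$$\dot x=f(x,u),\qquad x\in\mathbb R^n,\quad u\in U,\tag{1}$$
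where $f$ is continuous and $U\subset\mathbb R^m$ is nonempty and compact. Let $\pi_{\rm b}$ be a continuous backup controller, and let $\phi_\tau$ be the flow of $f_{\rm b}(x):=f(x,\pi_{\rm b}(x))$. Throughout, $f_{\rm b}$ and the maps $f(\cdot,u)$, $u\in U$, have a common global Lipschitz constant $L$. This includes continuous PWA systems with continuous PWA backup controllers.

The state constraint and the backup set are
$$X=\{x\mid h_j(x)\ge0,\ j=1,\dots,q\},\qquad S_{\rm b}=\{x\mid h_{\rm b}(x)\ge 0\},$$
with $h_1,\dots,h_q,h_{\rm b}$ locally Lipschitz. In [1], $q=1$.

### A. The all-elements PSF

Fix $T\ge0$ and the compact index set $\Theta:=(\{1,\dots,q\}\times[0,T])\cup\{({\rm b},T)\}$. For $\theta=(j,\tau)\in\Theta$, put
$$g_\theta:=h_j\circ\phi_\tau,\qquad h:=\min_{\theta\in\Theta}g_\theta,\qquad \Phi:=\{x\mid h(x)\ge0\}.\tag{2}$$
The predictive CBF $h$ is locally Lipschitz, and $\Phi\subseteq X$ is the constrained reachable set of [1].

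Let $\beta_\theta(x)$, called the *margins*, be continuous in $(\theta,x)$. The slack of a velocity $v$ is
$$\sigma(x,v):=\inf\{\xi Qv+\beta_\theta(x)\mid \theta=(j,\tau)\in\Theta,\ \xi\in\partial h_j(\phi_\tau(x)),\ Q\in\partial\phi_\tau(x)\}.\tag{3}$$
For a continuous cost $J(t,x,u)$, the filter is
$$\Pi(t,x):=\operatorname*{argmin}_{u\in U}\ J(t,x,u)\quad\text{s.t.}\quad\sigma(x,f(x,u))\ge0.\tag{4}$$
Its feasible set is compact. We write $V(t,x)$ for its optimal value, with $V=\infty$ if it is infeasible. The set of *strictly feasible states* is
$$\Omega:=\{x\mid \sigma(x,f(x,u))>0\text{ for some }u\in U\}.$$

The filter of [1] is (4) with the *quadratic cost* $J=\|u-\pi_{\rm r}(t,x)\|^2$ for a reference $\pi_{\rm r}$, here taken continuous, and the *standard margins*
$$\beta_{(j,\tau)}=\alpha(g_{(j,\tau)})\quad(1\le j\le q),\qquad\beta_{({\rm b},T)}=\alpha_{\rm b}(g_{({\rm b},T)}),\tag{5}$$
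with gains $\alpha,\alpha_{\rm b}\in\mathcal K_\infty$. More generally, we allow any margins such that
$$g_\theta(x)=h(x)\ \Longrightarrow\ \beta_\theta(x)\le\bar\alpha(h(x)),\tag{6}$$
where $\bar\alpha:\mathbb R\to\mathbb R$ is continuous and strictly increasing with $\bar\alpha(0)=0$. For (5), take $\bar\alpha=\max\{\alpha,\alpha_{\rm b}\}$.

**Definition 1 (Solution).** A *solution* is a locally absolutely continuous curve $x$ on a nondegenerate interval for which there is a measurable input $u$ with
$$\dot x(t)=f(x(t),u(t)),\qquad u(t)\in\Pi(t,x(t))\qquad\text{a.e.}$$

Solutions are locally Lipschitz because $U$ is compact. The feedback is not regularized in this definition.

### B. Generalized derivatives

We use the following facts from [15, Secs. 2.1 and 2.6]. Clarke derivatives have nonempty compact convex values, are locally bounded, and have closed graphs. For locally Lipschitz $\phi$ and scalar $g$,
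$$\partial(g\circ\phi)(x)\subseteq\operatorname{conv}\big(\partial g(\phi(x))\,\partial\phi(x)\big),$$
with equality if $g$ is linear. Also,
$$\min_{p\in\partial g(x)}pv=\liminf_{y\to x,\ r\downarrow0}\frac{g(y+rv)-g(y)}r.\tag{7}$$
Hence $\frac{d}{dt}g(x(t))\ge\min_{p\in\partial g(x(t))}p\dot x(t)$ a.e. along any absolutely continuous curve. In particular, for each $\theta$,
$$\frac d{dt}g_\theta(x(t))\ge\sigma(x(t),\dot x(t))-\beta_\theta(x(t))\quad\text{a.e.}\tag{8}$$

A function $g$ is *regular* at $y$ if its one-sided directional derivatives exist and satisfy $g'(y;z)=\max_{p\in\partial g(y)}pz$ for all $z$.

**Definition 2 (Path differentiability [13]).** A locally Lipschitz map $G$ is *path differentiable* if, along every absolutely continuous curve $x$, for a.e. $t$, we have $\frac d{dt}G(x(t))=D\dot x(t)$ for all $D\in\partial G(x(t))$.

Continuously differentiable maps and locally Lipschitz semialgebraic maps, including continuous PWA maps, have this property [13]. Marx and Pauwels [14, Theorem 1] proved that if $f_{\rm b}$ is globally Lipschitz and path differentiable, then $\phi_\tau$ is path differentiable for each fixed $\tau\ge0$.

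### C. Problem statement

**Problem 1** (Section III): Guarantee that safe solutions exist when $\Pi$ is discontinuous.

**Problem 2** (Section IV): Show that the constraints in (4) pass to limits of trajectories.

**Problem 3** (Section V): Approximate the solutions safely with finitely many simulations per step.

## III. Safe controller synthesis

**Assumption 1 (Non-smoothness).**

(i) The maps $f_{\rm b}$ and $h_{\rm b}$ are path differentiable.

(ii) For each $j\in\{1,\dots,q\}$ and each $y$, either $h_j$ or $-h_j$ is regular at $y$.

Part (ii) holds for convex functions, concave functions, and finite maxima or minima of $C^1$ functions. Any set formed from finitely many $C^1$ superlevel sets by unions and intersections is an intersection of unions, so it has a description satisfying (ii). We assume no regularity of the predicted functions $g_\theta$.

**Assumption 2 (Convexity).** For all $(t,x)$, the following closed set is convex:
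$$E(t,x):=\{(f(x,u),c)\mid u\in U,\ c\ge J(t,x,u)\}.$$

This is the classical convexity condition of optimal control. It holds in each of these cases:

- The dynamics are affine in $u$, the set $U$ is convex, and the cost is quadratic. This includes PWA systems partitioned in the state, with polytopic inputs.
- Each $f(x,U)$ is convex and $J=\|f(x,u)-f(x,\pi_{\rm r}(t,x))\|^2$. This allows componentwise saturations and dead zones when $U$ is a box.
- An arbitrary system is *relaxed*. The input becomes $n+2$ points $u_i\in U$ with convex weights $\lambda_i$, the velocity is $\sum_i\lambda_if(x,u_i)$, and the cost is $\sum_i\lambda_iJ(t,x,u_i)$. Convexity follows from Carathéodory's theorem, and solutions are trajectories of the relaxed system.

### A. Performance analysis

The first result needs neither assumption. It concerns the integral inequalities
$$g_\theta(x(t))-g_\theta(x(s))\ge-\int_s^t\beta_\theta(x(r))\,dr\qquad\text{for all }\theta\in\Theta,\ s\le t.\tag{9}$$

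**Theorem 1 (Safety).** Every solution satisfies (9). Every locally absolutely continuous curve that satisfies (9) and has $x(0)\in\Phi$ remains in $\Phi$. If also $\bar\alpha(r)\le\gamma r$ on $[0,r_0]$ for some $\gamma,r_0>0$, then
$$h(x(t))\ge e^{-\gamma t}\min\{h(x(0)),r_0\}.\tag{10}$$

*Proof.* Integrating (8) gives (9). Now let $x$ satisfy (9), and put $w=h\circ x$. Take $t>0$ at which $w$ is differentiable, and $\theta$ with $g_\theta(x(t))=w(t)$. For $s<t$,
$$w(t)-w(s)\ge g_\theta(x(t))-g_\theta(x(s))\ge-\int_s^t\beta_\theta(x(r))\,dr.$$
By (6), $\dot w\ge-\bar\alpha(w)$ a.e. If $w(t)<0$, then $\dot w>0$ a.e. between the last preceding zero of $w$ and $t$, which is impossible.

For (10), suppose $w(t)<r_0$. Integrate $\dot w\ge-\gamma w$ from the last preceding time at which $w=r_0$, or from $0$ if there is none. ∎

Theorem 1 says nothing if there are no solutions. Our main result supplies them. We consider two conditions, each with its own set $K$:

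- **(B1)** $K:=\Phi$ is contained in $\Omega$.
- **(B2)** $K:=\{x\mid h(x)>0\}$ is contained in $\Omega$, and $\bar\alpha(r)\le\gamma r$ on $[0,r_0]$ for some $\gamma,r_0>0$.

**Theorem 2 (Existence and forward invariance).** Suppose Assumptions 1 and 2 hold.

(a) The set $\Omega$ is open. From each $x_0\in\Omega$ there is a solution $x:[0,t^*)\to\Omega$ such that either $t^*=\infty$, or $x(t)$ converges to a boundary point of $\Omega$ as $t\uparrow t^*$.

(b) Under (B1) or (B2), a solution starts from every point of $K$. Every maximal solution starting in $K$ is defined on $[0,\infty)$ and remains in $K$.

(c) Under (B1) or (B2), the maximal solutions starting in a compact subset of $K$ form a compact set for uniform convergence on bounded intervals.

The proof is given in Section V-B. For the filter of [1], strict feasibility in (B2) costs only an arbitrarily small increase of the gains.

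**Corollary 1.** Suppose Assumptions 1 and 2 hold, and (4) is feasible on $\Phi$ with standard margins and locally Lipschitz gains $\alpha,\alpha_{\rm b}$. Then, for every $\eta>1$, the filter with gains $\eta\alpha,\eta\alpha_{\rm b}$ satisfies (B2). In particular, it has solutions from every state with $h>0$, and all its maximal solutions from such states exist for all time and keep $h>0$.

*Proof.* When $h(x)>0$, scaling raises every margin by at least $(\eta-1)\min\{\alpha(h(x)),\alpha_{\rm b}(h(x))\}>0$. A feasible input thus becomes strictly feasible. The function $\bar\alpha=\eta\max\{\alpha,\alpha_{\rm b}\}$ is locally Lipschitz, so Theorem 2(b) applies. ∎

### B. Feasibility

With standard margins, the backup input need not be feasible for any Lipschitz gain. Indeed, if a backup trajectory touches the constraint with $h_j(\phi_\tau(x))=(\tau-\tau_0)^2$ and $0<\tau_0<T$, that input requires $\alpha(r)\ge2\sqrt r$ for small $r$. Measuring each constraint relative to $h$ avoids this difficulty.

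**Assumption 3 (Backup).** The set $X$ is compact, $\pi_{\rm b}(X)\subseteq U$, and $S_{\rm b}\subseteq X$ is forward invariant for $f_{\rm b}$.

Under Assumption 3, $\Phi$ is compact. It is also forward invariant for $f_{\rm b}$, since a backup trajectory from $\Phi$ lies in $X$ up to time $T$ and in $S_{\rm b}$ afterwards.

**Theorem 3 (Feasibility).** Suppose Assumption 3 holds and $-h_1,\dots,-h_q$ are regular everywhere. Suppose that, for a locally Lipschitz $\alpha_{\rm b}\in\mathcal K_\infty$ and all $y\in S_{\rm b}$,
$$h_{\rm b}(y)\le\min_{1\le j\le q}h_j(y),\qquad \xi f_{\rm b}(y)\ge-\alpha_{\rm b}(h_{\rm b}(y))\quad\forall\xi\in\partial h_{\rm b}(y).$$
Then there is $\kappa\in\mathcal K_\infty$ such that the margins
$$\beta_\theta=2\alpha_{\rm b}(h)+\kappa(g_\theta-h)\tag{11}$$
satisfy $\sigma(x,f_{\rm b}(x))\ge\alpha_{\rm b}(h(x))$ on $\Phi$. Hence (4) is feasible on $\Phi$, and (B2) holds with $\bar\alpha=2\alpha_{\rm b}$.

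*Proof.* See Appendix A. ∎

## IV. Non-smooth analysis of the predicted constraints

### A. Properties of the Clarke sensitivity

Put $C:=Le^{LT}$ and $\ell(\tau,x,\xi,v):=\min_{Q\in\partial\phi_\tau(x)}\xi Qv$. For $\tau,\tau'\in[0,T]$, the map
$$\phi_\tau-\phi_{\tau'}=\int_{\tau'}^\tau f_{\rm b}\circ\phi_s\,ds$$
is $C|\tau-\tau'|$-Lipschitz. Applying (7) to $\xi\phi_\tau$ and $\xi\phi_{\tau'}$ therefore gives
$$|\ell(\tau,x,\xi,v)-\ell(\tau',x,\xi,v)|\le C|\tau-\tau'|\,\|\xi\|\,\|v\|.\tag{12}$$

**Lemma 1.** The slack $\sigma$ is finite, concave in $v$, and lower semicontinuous in $(x,v)$. Consequently, $\Omega$ is open.

*Proof.* Finiteness and concavity follow from (3) and local boundedness. Let $(x_k,v_k)\to(x,v)$, and pass to a subsequence attaining $\liminf\sigma(x_k,v_k)$. Choose $\theta_k=(j_k,\tau_k)$ and $\xi_k\in\partial h_{j_k}(\phi_{\tau_k}(x_k))$ with
$$\sigma(x_k,v_k)=\ell(\tau_k,x_k,\xi_k,v_k)+\beta_{\theta_k}(x_k)+o(1).$$
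Along a further subsequence, $j_k=j$, $\tau_k\to\tau$, and $\xi_k\to\xi\in\partial h_j(\phi_\tau(x))$. By (12), the first term equals $\xi_kQ_kv_k+o(1)$ for some $Q_k\in\partial\phi_\tau(x_k)$. We may assume $Q_k\to Q\in\partial\phi_\tau(x)$. The limit is then $\xi Qv+\beta_{(j,\tau)}(x)\ge\sigma(x,v)$. ∎

Path differentiability gives an exceptional set of times for each $\tau$. The filter involves uncountably many $\tau$, so we need one exceptional set for all of them.

**Lemma 2 (Simultaneous chain rule).** Let $f_{\rm b}$ be path differentiable and let $x$ be a Lipschitz curve. For a.e. $t$, the following holds for every $\tau\in[0,T]$: the derivative $z_\tau:=\frac d{dt}\phi_\tau(x(t))$ exists, and $Q\dot x(t)=z_\tau$ for all $Q\in\partial\phi_\tau(x(t))$.

*Proof.* Let $D\subseteq[0,T]$ be countable and dense. By [14], outside one null set of times, $\dot x(t)$ exists and the assertion holds for all $\tau\in D$. Fix such a $t$.

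The quotients $[\phi_\tau(x(t+r))-\phi_\tau(x(t))]/r$ are Lipschitz in $\tau$ with constant $C\operatorname{Lip}(x)$, uniformly in $r\neq0$. They converge on $D$ as $r\to0$. Hence they converge on all of $[0,T]$, and the limit $z_\tau$ is continuous in $\tau$.

For every $\xi$, the identity $\ell(\tau,x(t),\xi,\dot x(t))=\xi z_\tau$ holds on $D$. By (12), it holds on $[0,T]$. Using both $\xi$ and $-\xi$ gives $\xi Q\dot x(t)=\xi z_\tau$ for all $\xi$ and all $Q\in\partial\phi_\tau(x(t))$. ∎

### B. Equivalence between pointwise and integral constraints

**Proposition 1.** Under Assumption 1, a Lipschitz curve $x$ satisfies (9) if and only if $\sigma(x(t),\dot x(t))\ge0$ a.e.

*Proof.* The "if" part follows from (8). Assume (9). Fix an interior time $t$ at which the conclusion of Lemma 2 holds and the chain rule for $h_{\rm b}$ holds along $\phi_T\circ x$. Almost every $t$ qualifies.

Take any $\theta=(j,\tau)\in\Theta$, and put $y=\phi_\tau(x(t))$ and $z=z_\tau$. Since $h_j$ is locally Lipschitz, (9) gives
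$$\frac{h_j(y+rz)-h_j(y)}r=\frac{g_\theta(x(t+r))-g_\theta(x(t))}r+o(1)\ge-\beta_\theta(x(t))+o(1)\tag{13}$$
as $r\to0$ from either side. There are three cases.

- If $j={\rm b}$, the chain rule shows that the quotient converges to $\xi z$ for every $\xi\in\partial h_{\rm b}(y)$.
- If $-h_j$ is regular at $y$, let $r\downarrow0$. The limit is $h_j'(y;z)=\min_{\xi\in\partial h_j(y)}\xi z$.
- If $h_j$ is regular at $y$, let $r\uparrow0$. The limit is $-h_j'(y;-z)=\min_{\xi\in\partial h_j(y)}\xi z$.

In each case, (13) yields $\xi z\ge-\beta_\theta(x(t))$ for all $\xi\in\partial h_j(y)$. Since $z=Q\dot x(t)$ for every $Q\in\partial\phi_\tau(x(t))$, and $\theta$ was arbitrary, $\sigma(x(t),\dot x(t))\ge0$. ∎

**Lemma 3 (Closure).** Suppose Assumptions 1 and 2 hold. Let $(x_k,u_k)$ be trajectories of (1) on a compact interval, with $x_k\to x$ uniformly. If $x$ satisfies (9) and
$$\limsup_{k\to\infty}J(t,x_k(t),u_k(t))\le V(t,x(t))\quad\text{a.e.},\tag{14}$$
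then $x$ is a solution.

*Proof.* The curves $x_k$ have a common Lipschitz constant, so $x$ is Lipschitz. Put
$$w_k(t):=\big(f(x(t),u_k(t)),\,J(t,x(t),u_k(t))\big)\in E(t,x(t)).$$
By uniform continuity on compact sets, $w_k-(\dot x_k,J(\cdot,x_k,u_k))\to0$ in $L^\infty$. A subsequence of the bounded sequence $w_k$ thus converges weakly in $L^2$ to a pair $(\dot x,c)$.

By Mazur's lemma, convex combinations of its tails converge to $(\dot x,c)$ in $L^2$, and a.e. along a subsequence. Since $E(t,x(t))$ is closed and convex, $(\dot x(t),c(t))\in E(t,x(t))$ a.e. By (14), $c(t)\le V(t,x(t))$ a.e.

Filippov's measurable selection lemma gives a measurable $u(t)\in U$ with
$$f(x(t),u(t))=\dot x(t),\qquad J(t,x(t),u(t))\le c(t)\qquad\text{a.e.}$$
By Proposition 1, $u(t)$ is feasible for (4) a.e. Its cost is at most the optimal value, so $u(t)\in\Pi(t,x(t))$ a.e. ∎

## V. Construction and implementation of solutions

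### A. A finite sampled filter

For each period $\Delta>0$, choose a finite grid in $[0,T]$ that comes within $\Delta$ of every point. Let $\Theta_\Delta$ consist of $({\rm b},T)$ and all $(j,\tau)$ with $1\le j\le q$ and $\tau$ in the grid. Choose finite sets $U_\Delta\subseteq U$ with $\max_{u\in U}\operatorname{dist}(u,U_\Delta)\to0$ as $\Delta\to0$.

Let $\psi_\Delta(x,u)$ be the state reached from $x$ by holding $u$ for time $\Delta$. Define
$$A_\Delta(x):=\{u\in U_\Delta\mid g_\theta(\psi_\Delta(x,u))\ge g_\theta(x)-\Delta\beta_\theta(x)\ \ \forall\theta\in\Theta_\Delta\}.\tag{15}$$
Let $V_\Delta(t,x)$ be the minimum of $J(t,x,\cdot)$ over $A_\Delta(x)$, or $\infty$ if that set is empty. An *optimal hold* applies a minimizer for one period.

**Lemma 4.** Suppose Assumption 2 holds. For every $\bar t\ge0$, $\bar x\in\Omega$, and $\varepsilon>0$,
$$\max\{V(t,x),V_\Delta(t,x)\}\le V(\bar t,\bar x)+\varepsilon$$
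for all $(t,x,\Delta)$ sufficiently close to $(\bar t,\bar x,0)$ with $\Delta>0$.

*Proof.* At $(\bar t,\bar x)$, let $u^*$ be optimal and $u^\circ$ strictly feasible. For small $\lambda>0$, Assumption 2 gives $\bar u\in U$ with
$$f(\bar x,\bar u)=(1-\lambda)f(\bar x,u^*)+\lambda f(\bar x,u^\circ),\qquad J(\bar t,\bar x,\bar u)<V(\bar t,\bar x)+\varepsilon.$$
By concavity of $\sigma$, the input $\bar u$ is strictly feasible. By Lemma 1, there are $\delta,\rho>0$ such that
$$\sigma(y,f(y,u))\ge\delta,\qquad J(t,y,u)<V(\bar t,\bar x)+\varepsilon$$
whenever $\|y-\bar x\|\le2\rho$, $|t-\bar t|\le\rho$, and $u\in U$ satisfies $\|u-\bar u\|\le\rho$. This proves the bound on $V$.

Shrink $\rho$ so that every $\beta_\theta$ oscillates by at most $\delta$ on the ball $\|y-\bar x\|\le2\rho$. For small $\Delta$, the set $U_\Delta$ contains an input $u$ within $\rho$ of $\bar u$. Holding $u$ for time $\Delta$ from any $x$ with $\|x-\bar x\|\le\rho$ gives a trajectory $y(\cdot)$ in that ball. By (8),
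$$\tfrac d{ds}g_\theta(y(s))\ge\delta-\beta_\theta(y(s))\ge-\beta_\theta(x)\quad\text{a.e.}$$
Hence $u\in A_\Delta(x)$, which proves the bound on $V_\Delta$. ∎

**Lemma 5.** Suppose Assumptions 1 and 2 hold. Let $x_k$ be generated on $[t_0,t_1]$ by consecutive optimal holds with periods $\Delta_k\to0$. If $x_k\to x$ uniformly and $x$ takes values in $\Omega$, then (14) holds and $x$ is a solution.

*Proof.* Fix $\theta\in\Theta$ and $s\le t$ in the interval. Choose $\theta_k\in\Theta_{\Delta_k}$ with $\theta_k\to\theta$. Let $s^k$ and $t^k$ be the last sampling instants not exceeding $s$ and $t$. Summing (15) over the sampling instants $r\in[s^k,t^k)$ gives
$$g_{\theta_k}(x_k(t^k))-g_{\theta_k}(x_k(s^k))\ge-\sum_r\Delta_k\,\beta_{\theta_k}(x_k(r)).$$
Both $g$ and $\beta$ are uniformly continuous in $(\theta,x)$ on compact sets, so the limit of this inequality is (9).

For $t<t_1$, we have $J(t,x_k(t),u_k(t))=V_{\Delta_k}(t^k,x_k(t^k))+o(1)$. Lemma 4 gives (14), and Lemma 3 applies. ∎

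### B. Proof of Theorem 2

*Local existence.* Openness of $\Omega$ is part of Lemma 1. Fix $t_0\ge0$ and $x_0\in\Omega$. By Lemma 4, there is a closed ball $B\subseteq\Omega$ of radius $\rho>0$ about $x_0$ on which $A_\Delta$ is nonempty for all small $\Delta$.

Let $M_B>0$ bound $\|f\|$ on $B\times U$. Optimal holds from $(t_0,x_0)$ generate $M_B$-Lipschitz trajectories in $B$ on $[t_0,t_0+\rho/M_B]$. By the Arzelà–Ascoli theorem, they converge uniformly along some sequence $\Delta_k\to0$. By Lemma 5, the limit is a solution.

*(a)* By Zorn's lemma, there is a solution $x:[0,t^*)\to\Omega$ from $x_0$ that is maximal among solutions with values in $\Omega$. Suppose $t^*<\infty$. Linear growth of $f$ makes $x$ bounded and Lipschitz, so it has a limit at $t^*$. If that limit were in $\Omega$, local existence would extend $x$. It therefore lies on the boundary of $\Omega$.

*(b)* Existence follows from (a). By Theorem 1, every solution starting in $K$ stays in $K$. Its limit at a finite end time also lies in $K$: under (B1) because $\Phi$ is closed, and under (B2) by (10). Since $K\subseteq\Omega$, such a solution can be extended.

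*(c)* Let $x_k$ be maximal solutions starting in a compact subset of $K$. By linear growth and Arzelà–Ascoli, a subsequence converges uniformly on bounded intervals to a curve $x$ starting in that subset. The inequalities (9) pass to the limit. Theorem 1 then keeps $x$ in $K\subseteq\Omega$.

Since $J(t,x_k(t),u_k(t))=V(t,x_k(t))$ a.e., Lemma 4 gives (14). By Lemma 3, $x$ is a solution on every bounded interval, and hence on $[0,\infty)$. ∎

### C. Safety between sampling instants

Under Assumption 3, let $M$ bound $\|f\|$ on $X\times U$. Choose $L_g$ such that
$$|g_{(j,\tau)}(x)-g_{(j,\tau')}(y)|\le L_g(\|x-y\|+|\tau-\tau'|)$$
for $x,y\in X$ and $(j,\tau),(j,\tau')\in\Theta$. At each sampling instant, the *guarded filter* applies an optimal hold if $A_\Delta(x)\ne\emptyset$ and
$$\min_{\theta\in\Theta_\Delta}g_\theta(x)>L_g(M+1)\Delta.\tag{16}$$
Otherwise, it applies the feedback $\pi_{\rm b}$ for one period.

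This rule evaluates no sensitivities, so it does not need the invertibility condition [1, Assumption 2] used to compute them.

**Theorem 4 (Implementation).** Suppose Assumption 3 holds and $x_0\in\Phi$.

(a) For every $\Delta>0$, the trajectory of the guarded filter stays in $\Phi$ at all times and uses inputs in $U$.

(b) Suppose also that Assumptions 1 and 2 and (B2) hold, and that $h(x_0)>0$. Every sequence $\Delta_k\to0$ has a subsequence whose trajectories converge, uniformly on bounded intervals, to a solution $x$ on $[0,\infty)$.

(c) If, in (b), $f$ is affine in $u$, $U$ is convex, and the cost is quadratic, then the inputs along that subsequence converge in $L^2$ on bounded intervals to the unique element of $\Pi(t,x(t))$.

*Proof.* See Appendix B. ∎

## VI. Case studies

All examples use the filter of [1], with $q=1$, standard margins, and quadratic cost. Unless stated otherwise, $T$ is arbitrary and $\alpha(r)=\alpha_{\rm b}(r)=r$. We use the following observation.

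**(N)** No absolutely continuous scalar function $d$ with $d(0)=0$ satisfies both $d\dot d\le0$ and $\dot d\ne0$ a.e. on an interval $[0,\epsilon]$ with $\epsilon>0$. Indeed, the first condition forces $d\equiv0$.

### A. A discontinuous filter covered by Theorem 2

**Example 1.** Take $\dot x=u$, $U=[-2,2]^2$, $\pi_{\rm b}=0$, $\pi_{\rm r}=(1,1)$, and $h_1=h_{\rm b}=1-\|x\|_\infty$. On $(0,3)^2$, the optimizer is
$$\pi_{\rm safe}(x)=\begin{cases}(1-x_1,\,1),&x_1>x_2,\\(1,\,1-x_2),&x_1<x_2,\\(1-s,\,1-s),&x_1=x_2=s.\end{cases}$$
It is discontinuous on the diagonal, so [1, Theorem 2] does not apply. Averaging the two one-sided limits gives a Filippov solution with $\dot s=1-s/2$, which leaves the square $\Phi$.

Assumptions 1 and 2 hold, and $u=-x$ has slack $1$ throughout $\Phi$. Thus (B1) holds, and Theorem 2 gives safe solutions for all time from every point of $\Phi$. On the diagonal, $\dot s=1-s$ is such a solution.

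Imposing all elements matters for existence. If only the gradient $(-1,0)$ is imposed on the diagonal, the optimizer there becomes $(1-s,1)$. By (N) with $d=x_1-x_2$, no solution then starts on the diagonal.

### B. Three hypotheses that cannot be omitted

**Example 2 (Convexity).** Take the continuous PWA system $\dot x_1=u$, $\dot x_2=|u|-1$, with $U=[-2,2]$, $\pi_{\rm b}=1$, $\pi_{\rm r}=-x_1$, and $h_1=h_{\rm b}=x_2$. Assumption 1 holds, and the constraint is $|u|\ge1-x_2$. The input $u=2$ is strictly feasible on $\Phi$.

Near $(0,\frac12)$, every minimizer satisfies $|u|=1-x_2$ and $x_1u\le0$. By (N) with $d=x_1$, no solution starts at $(0,\frac12)$.

**Example 3 (Regularity).** Take $\dot x_1=1$, $\dot x_2=u$, with $U=[-2,2]$, $\pi_{\rm b}=0$, $\pi_{\rm r}=1$, $T=2$, and $\alpha(r)=r/2$. Let
$$h_1(x)=1-\max\{0,x_2-|x_1|\},\qquad h_{\rm b}\equiv1.$$
Assumptions 1(i) and 2 hold, but Assumption 1(ii) fails at the origin.

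Consider states near $(-1,0)$, where $u=-2$ is strictly feasible. If $x_2<0$, all gradients along the prediction vanish, so the optimizer is $1$. If $x_2\ge0$, the prediction passes through $(0,x_2)$. The gradient $(-1,-1)$ there gives the strongest constraint, and the optimizer is $-(1+x_2)/2$. By (N) with $d=x_2$, no solution starts at $(-1,0)$.

The same set $X$ is described by the convex function $1-x_2+|x_1|$, which satisfies Assumption 1(ii). The way a constraint is written therefore matters.

**Example 4 (Strict feasibility).** Take $\dot x=u$, $U=[-1,1]$, $\pi_{\rm b}=0$, $\pi_{\rm r}=1$, and $h_1=h_{\rm b}=-x^3$. Assumptions 1 and 2 hold, and $u=0$ is feasible on $\Phi$.

The optimizer is $-x/3$ for $0<|x|\le3$, and it is $1$ at $x=0$. By (N) with $d=x$, no solution starts at $0\in\Phi\setminus\Omega$. The same argument works for every linear gain, so Corollary 1 cannot be extended to all states with $h=0$.

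## VII. Conclusions and future work

Under Assumptions 1 and 2, the all-elements PSF has exact solutions from every strictly feasible state, even when its feedback is discontinuous. Under (B1) or (B2), these solutions are safe for all time. Imposing all Clarke elements makes strict feasibility an open condition, while the simultaneous chain rule makes feasibility a closed condition on trajectories. Together with convexity, these two properties replace the Lipschitz hypothesis of [1].

Conditions for uniqueness, convergence rates for the sampled filter, and robustness to measurement error remain open.

## Appendix

### A. Proof of Theorem 3

Where $\phi_\tau$ is differentiable, differentiating $\phi_\tau(\phi_r(x))=\phi_{\tau+r}(x)$ at $r=0$ gives $D\phi_\tau(x)f_{\rm b}(x)=f_{\rm b}(\phi_\tau(x))$. Taking limits and convex combinations yields, for every $x$,
$$Qf_{\rm b}(x)=f_{\rm b}(\phi_\tau(x))\qquad\forall Q\in\partial\phi_\tau(x).\tag{17}$$

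Let $Z$ be the compact set of triples $(\theta,x,\xi)$ with $\theta=(j,\tau)\in\Theta$, $x\in\Phi$, and $\xi\in\partial h_j(y)$, where $y:=\phi_\tau(x)$. On $Z$, define the continuous functions
$$a:=-\xi f_{\rm b}(y)-\alpha_{\rm b}(h(x)),\qquad d:=g_\theta(x)-h(x)\ge0.$$
We claim that $d=0$ implies $a\le0$.

For $j={\rm b}$, this is the assumed CBF inequality at $y\in S_{\rm b}$. For $j\ne{\rm b}$, regularity of $-h_j$ gives $\xi f_{\rm b}(y)\ge h_j'(y;f_{\rm b}(y))$, so it suffices to bound this derivative.

If $\tau<T$, then $h_j(\phi_r(y))\ge h(x)=h_j(y)$ for small $r>0$. The derivative is therefore nonnegative.

If $\tau=T$, then $y\in S_{\rm b}$ and $h(x)\le h_{\rm b}(y)\le h_j(y)=h(x)$, so these values coincide. Since $\phi_r(y)\in S_{\rm b}$ for $r\ge0$,
$$h_j(\phi_r(y))-h_j(y)\ge h_{\rm b}(\phi_r(y))-h_{\rm b}(y)\ge-\int_0^r\alpha_{\rm b}(h_{\rm b}(\phi_s(y)))\,ds.$$
The derivative is thus at least $-\alpha_{\rm b}(h(x))$, which proves the claim.

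Set $\omega(r):=\max(\{0\}\cup\{a(z)\mid z\in Z,\ d(z)\le r\})$ for $r\ge0$. This function is bounded and nondecreasing. By the claim and compactness, $\omega(r)\to\omega(0)=0$ as $r\downarrow0$. Hence
$$\kappa(r):=r+\int_1^2\omega(rs)\,ds$$
belongs to $\mathcal K_\infty$ and satisfies $a\le\kappa(d)$ on $Z$.

By (11) and (17), each term in the infimum defining $\sigma(x,f_{\rm b}(x))$ equals $\alpha_{\rm b}(h(x))+\kappa(d)-a$, which is at least $\alpha_{\rm b}(h(x))$. Finally, (11) satisfies (6) with $\bar\alpha=2\alpha_{\rm b}$, and $\pi_{\rm b}(x)\in U$ on $\Phi$. This gives feasibility and (B2). ∎

### B. Proof of Theorem 4

*(a)* Backup periods preserve $\Phi$ and use inputs in $U$. At the start of a hold, (16) gives $h(x)>L_gM\Delta$. While the state remains in $\Phi\subseteq X$, the value of $h$ decreases at rate at most $L_gM$. It cannot reach zero within the period.

*(b)* By (a), the trajectories are $M$-Lipschitz and lie in the compact set $\Phi$. A subsequence converges uniformly on bounded intervals to a curve $x$. Let $t^*\in(0,\infty]$ be the first time at which $h(x(t))=0$, and fix $0<t_1<t^*$.

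The set $x([0,t_1])$ is a compact subset of $\{h>0\}\subseteq\Omega$. For large $k$, condition (16) therefore holds at every sampling instant in $[0,t_1]$. The sets $A_{\Delta_k}$ are also nonempty at all these instants for large $k$. Otherwise, offending instants would accumulate at some $\bar t$, contradicting Lemma 4 at $(\bar t,x(\bar t))$.

Thus only optimal holds are used on $[0,t_1]$, and Lemma 5 shows that $x$ is a solution there. Since $t_1$ was arbitrary, (10) holds on $[0,t^*)$. This forces $t^*=\infty$.

*(c)* Work in $L^2([0,t_1])$ and put $u_{\rm r}(t):=\pi_{\rm r}(t,x(t))$. Let $u$ be any weak cluster point of the inputs $u_k$, and pass to a subsequence converging weakly to it. Since $U$ is closed and convex and $f$ is affine in $u$, we have $u(t)\in U$ and $\dot x=f(x,u)$ a.e. Because $x$ is a solution, $u(t)$ is feasible a.e. Therefore
$$\int_0^{t_1}V(t,x(t))\,dt\le\|u-u_{\rm r}\|_{L^2}^2\le\liminf_k\|u_k-u_{\rm r}\|_{L^2}^2\le\limsup_k\|u_k-u_{\rm r}\|_{L^2}^2\le\int_0^{t_1}V(t,x(t))\,dt.$$
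The last step uses (14), uniform convergence of $\pi_{\rm r}(\cdot,x_k)$ to $u_{\rm r}$, and the reverse Fatou lemma.

All these inequalities are equalities. Hence $u(t)$ is the unique optimizer a.e., and weak convergence together with convergence of the norms gives strong convergence. Every weak cluster point equals this optimizer, so the entire sequence of inputs from (b) converges to it. ∎

## References

[1] K. He, A. Alan, S. Shi, T. van den Boom, and B. De Schutter, "Predictive control barrier functions for piecewise affine systems with non-smooth constraints," arXiv:2510.21321.

[2] T. Gurriet, M. Mote, A. Singletary, P. Nilsson, E. Feron, and A. D. Ames, "A scalable safety critical control framework for nonlinear systems," *IEEE Access*, vol. 8, 2020.

[3] Y. Chen, M. Jankovic, M. Santillo, and A. D. Ames, "Backup control barrier functions: Formulation and comparative study," *IEEE Conf. Decision and Control*, 2021.

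[4] P. Mestres, A. Allibhoy, and J. Cortés, "Regularity properties of optimization-based controllers," *Eur. J. Control*, art. 101098, 2025.

[5] M. H. Cohen, P. Ong, P. Mestres, and A. D. Ames, "Safety filtering with an infinite number of constraints," arXiv:2604.15477.

[6] D. R. Agrawal, H. Lee, and D. Panagou, "Reformulations of quadratic programs for Lipschitz continuity," arXiv:2508.18530.

[7] P. Glotfelter, J. Cortés, and M. Egerstedt, "Nonsmooth barrier functions with applications to multi-robot systems," *IEEE Control Syst. Lett.*, vol. 1, 2017.

[8] M. Alyaseen, N. Atanasov, and J. Cortés, "Safety-critical control of discontinuous systems with nonsmooth safe sets," arXiv:2412.15437.

[9] J.-P. Aubin, *Viability Theory*. Birkhäuser, 1991.

[10] M. Falcone and P. Saint-Pierre, "Slow and quasi-slow solutions of differential inclusions," *Nonlinear Anal.*, vol. 11, pp. 367–377, 1987.

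[11] A. Hauswirth, S. Bolognani, and F. Dörfler, "Projected dynamical systems on irregular, non-Euclidean domains for nonlinear optimization," *SIAM J. Control Optim.*, vol. 59, 2021.

[12] W. P. M. H. Heemels and A. Tanwani, "Existence and completeness of solutions to extended projected dynamical systems and sector-bounded projection-based controllers," arXiv:2303.09362.

[13] J. Bolte and E. Pauwels, "Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning," *Math. Program.*, vol. 188, 2021.

[14] S. Marx and E. Pauwels, "Path differentiability of ODE flows," *J. Differential Equations*, vol. 338, 2022. Numbering follows arXiv:2201.03819.

[15] F. H. Clarke, *Optimization and Nonsmooth Analysis*. SIAM, 1990.

[16] A. Agrawal and K. Sreenath, "Discrete control barrier functions for safety-critical control of discrete systems with application to bipedal robot navigation," *Robotics: Science and Systems*, 2017.

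[17] O. Bastani, "Safe reinforcement learning with nonlinear dynamics via model predictive shielding," *American Control Conf.*, 2021.

[18] L. Knoedler, Y. Liu, S. Han, Y. Dong, and J. Tumova, "Sim2CBF: From forward simulations to implicit control barrier function safety filtering without model derivatives," arXiv:2611.22954.
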